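\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{A Harmonic Mean Bound for Orthogonal and Uncorrelated Sparse Components of a Generic Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

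\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis usually gives up orthogonality of the loading vectors or uncorrelatedness of the components. Lu and Zhang proposed a formulation that controls both. In this paper we ask how much sparsity it allows when the components must be exactly uncorrelated. We first compute the dimension of the set of $p\times r$ matrices with orthonormal $k$-sparse columns, allowing arbitrary overlaps of the supports. We deduce that almost every $p\times p$ covariance matrix admits at most $r^*(p,k)$ uncorrelated components with such loading vectors. Here $r^*(p,k)$ is an explicit integer that is at most the harmonic mean $2kp/(k+p)$, and equals its integer part when $k$ divides $p$. We also show that, for $p\ge4k$, every integer from $k$ to $r^*(p,k)$ is the exact maximum on some open set of covariance matrices. Finally, we consider nondegenerate Gaussian data consisting of a fixed number $m\ge4$ of independent groups of $k$ variables. If $k\to\infty$ and the sample size grows faster than $k^3$, then with high probability the sample covariance matrix attains the harmonic mean up to a factor $1-o(1)$.
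\end{abstract}

\section{Introduction}\label{intro}

Principal component analysis (PCA) summarizes $p$ variables by a few linear combinations of them. Let $\xi$ be a random vector in $\RR^p$, and let $\hS$ be the sample covariance matrix of $n$ independent observations of $\xi$. A matrix $V=[V_1,\dots,V_r]\in\RR^{p\times r}$ of loading vectors defines $r$ components, whose sample covariance matrix is $V^T\hS V$. Taking the leading eigenvectors of $\hS$ achieves three things at once:
\begin{itemize}
\item[1.] The loading vectors are orthonormal;
\item[2.] The components are uncorrelated, that is, $V^T\hS V$ is diagonal;
\item[3.] The explained variance $\Tr(V^T\hS V)$ is maximal subject to $V^TV=I$.
\end{itemize}
Eigenvectors are typically dense, and sparse PCA looks for loading vectors with few nonzero entries instead.

The tension between sparsity and the first two properties has long been recognized. Jolliffe \cite{Jol} discussed why rotated principal components lose at least one of them. The method of Jolliffe et al.\ \cite{JTU} keeps the first, and that of Zou et al.\ \cite{ZHT} enforces neither. Merola \cite{Mer} keeps the second by computing the components one at a time, which in general takes $j$ nonzero loadings for the $j$th component. Cory-Wright and Pauphilet \cite{CP,CP2} optimize several components jointly under one constraint or the other, and Del Pia and Zhou \cite{DZ} studied the computational difficulty caused by overlapping supports. Lu and Zhang \cite{LZ} imposed both properties in the formulation
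\begin{equation}\label{LZform}
\max_V\Big\{\Tr(V^T\hS V)-\sum_{a,i}\rho_{ai}|V_{ai}|:\ V^TV=I,\ \ |V_i^T\hS V_j|\le\Delta_{ij}\ \ \forall i\ne j\Big\}.
\end{equation}
Their experiments on the Pitprops data suggested that high sparsity, small tolerances $\Delta_{ij}$ and large explained variance cannot be had together. They also asked whether suitable $\rho$ and $\Delta_{ij}$ make \eqref{LZform} recover sparse population components as $n\to\infty$.

We study the sparsity allowed by the constraints of \eqref{LZform} when the tolerances are zero. For a symmetric matrix $\Sigma$, let $\kappa_k(\Sigma)$ be the largest $r$ for which some $V\in\RR^{p\times r}$ has orthonormal $k$-sparse columns and makes $V^T\Sigma V$ diagonal. Diagonalizing a $k\times k$ principal submatrix shows that $\kappa_k(\Sigma)\ge k$. Comparing the number of free loadings with the number of zero covariances gives $\kappa_k(\Sigma)<2k$ for generic $\Sigma$. This elementary count ignores orthogonality and does not involve $p$. The cost of orthogonality is harder to count, since disjoint supports give it for free and overlapping supports can make the equations dependent.

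In this paper we compute that cost exactly. Let $\nu_1\ge\dots\ge\nu_p$ be the remainders of $0,1,\dots,p-1$ modulo $k$, arranged in decreasing order, and define
\begin{equation}\label{rstar}
D(r)=\nu_1+\dots+\nu_r,\qquad r^*(p,k)=\max\Big\{r\le p:\ D(r)\ge\binom r2\Big\}.
\end{equation}
We show that the $p\times r$ matrices with orthonormal $k$-sparse columns form a set of dimension exactly $D(r)$ (Theorem \ref{dimthm}). It follows that
\begin{equation}\label{law}
\kappa_k(\Sigma)\ \le\ r^*(p,k)\ \le\ \frac{2kp}{k+p}
\end{equation}
for almost every $\Sigma$ (Theorem \ref{generic}). Thus, among $r$ such loading vectors, one has at least $rp/(2p-r)$ nonzero entries, however little variance is explained. For fixed $p$ and data with a density and finite fourth moments, this obstruction persists, with probability tending to one, for all tolerances of order $o(n^{-1/2})$.

We then show that \eqref{law} is sharp in two senses. First, when $p\ge4k$, the values that $\kappa_k$ takes on sets of positive measure are exactly $k,k+1,\dots,r^*(p,k)$ (Theorem \ref{typical}). Second, suppose that $\xi$ is a nondegenerate Gaussian vector made of $m$ independent groups of $k$ variables, with $m\ge4$ fixed. If $k\to\infty$ and $n/k^3\to\infty$, then $\kappa_k(\hS)/k\to2m/(m+1)$ in probability (Theorem \ref{data}). So these data asymptotically reach the top of the range.

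The closest earlier work concerns interference alignment in wireless networks. Bresler, Cartwright and Tse \cite{BCT} proved the following for $m\ge3$ and generic complex $k\times k$ matrices $H_{ab}$: there are $t$-dimensional subspaces with $H_{ab}U_b\perp W_a$ for all $a\ne b$ if and only if $(m+1)t\le2k$. Razaviyayn et al.\ \cite{RLL} obtained a similar result. The ratio $2m/(m+1)$, and the incidence count used for Theorem \ref{generic}, appear in that work. In our problem the supports are not prescribed blocks, and the solutions must be real. Over the reals a dimension count does not imply solvability, as Theorem \ref{typical} shows. Subag \cite{Sub} proved that large random real systems on a sphere are solvable, but his equations are independent random polynomials, whereas ours share their coefficients. Varieties of orthogonal frames without sparsity constraints are studied in \cite{CS}.

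The remaining sections are arranged as follows. Section \ref{dimension} computes the dimension. Section \ref{bound} proves \eqref{law} and its sharpness on open sets. Section \ref{random} treats random data, and Section \ref{conclusion} contains concluding remarks.

\subsection{Notation}

Throughout, $1\le k\le p$ and $p=mk+s$ with $0\le s<k$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The vectors in $\RR^p$ supported in a set $S$ form the subspace $\RR^S$. We write $\cS^p$ for the space of symmetric $p\times p$ matrices, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The compact set of $p\times r$ matrices with orthonormal $k$-sparse columns is denoted by $\cV_r$. All projectors are orthogonal.

We use standard facts on semialgebraic sets \cite{BCR}. Dimension is unchanged by taking the closure and does not increase under semialgebraic maps. The dimension of a set is at most that of its image plus the largest dimension of a fiber. A set of less than full dimension lies in the zero set of a nonzero polynomial.

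\section{Dimension of the set of sparse orthonormal loadings}\label{dimension}

In this section we show that a block diagonal pattern of supports has the most degrees of freedom. We then relate $r^*(p,k)$ to the harmonic mean.

Split the coordinates into $m$ \emph{full} blocks of size $k$ and, if $s>0$, one \emph{short} block of size $s$. Let $k_a$ be the size of block $a$, and label its coordinates $0,\dots,k_a-1$. Given $r$, select the $r$ coordinates with the largest labels, breaking ties in favor of full blocks. Let $t_a$ be the number selected in block $a$, and put $\ell_a=k_a-t_a$. Then $\sum_at_a=r$ and
\begin{equation}\label{Dblock}
D(r)=\sum_a\Big[\ell_at_a+\binom{t_a}2\Big]=\sum_a\Big[k_at_a-\frac{t_a^2}2\Big]-\frac r2 .
\end{equation}

For a tuple $S=(S_1,\dots,S_r)$ of $k$-element sets of coordinates, let $\cV_S$ consist of those $V\in\cV_r$ with $V_i\in\RR^{S_i}$ for all $i$. For $V\in\cV_S$ define
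\[
N_i(V)=\{x\in\RR^{S_i}:\ V^Tx=0\}.
\]
We call $V$ \emph{regular} if every $\dim N_i$ is constant near $V$ in $\cV_S$. These dimensions are upper semicontinuous, so a minimizer of their sum over any nonempty relatively open set is regular. Hence the regular points are dense in $\cV_S$.

The next lemma says that, at a regular point, some column has little freedom to move.

\begin{lemma}\label{column}
If $V\in\cV_S$ is regular, then $\min_i\dim N_i(V)\le\nu_r$.
\end{lemma}

\begin{proof}
Write $N_i=N_i(V)$ and $\nu=\min_i\dim N_i\le k-1$. Form a graph on $\{1,\dots,r\}$ by joining distinct $i$ and $j$ when $N_i$ and $N_j$ are not orthogonal. We first bound its degrees.

Fix $i$, and let $y_j$ be the projection of $V_j$ onto $\RR^{S_i}$. The vectors $y_1,\dots,y_r$ span the orthogonal complement of $N_i$ in $\RR^{S_i}$, which has dimension at most $k-\nu$. We claim that $y_j$ is not in the span of the other $y$'s if $j=i$ or $j$ is a neighbor of $i$. For $j=i$ this holds because $y_i=V_i$ is orthogonal to the others. If $j$ is a neighbor, choose a unit vector $x\in N_j$ that is not orthogonal to $N_i$. Replacing $V_j$ by $(\cos\theta)V_j+(\sin\theta)x$ keeps $V$ in $\cV_S$. For small $\theta\ne0$, the new $y_j$ is not orthogonal to $N_i$. If the old $y_j$ were in the span of the others, the rank of $y_1,\dots,y_r$ would therefore increase, contrary to regularity. This proves the claim.

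By the claim, the vectors $y_j$ indexed by $i$ and its neighbors are linearly independent. So all degrees are at most $k-\nu-1$, and the greedy algorithm gives an independent set of size $\alpha\ge r/(k-\nu)$. The corresponding spaces $N_i$ are mutually orthogonal subspaces of $\ker V^T$, whence $\alpha\nu\le p-r$. If $\alpha\le m$, then $r\le m(k-\nu)$. If $\alpha\ge m+1$, then $r\le p-(m+1)\nu=m(k-\nu)+s-\nu$. Exactly $m(k-\nu)+\max\{s-\nu,0\}$ labels are at least $\nu$. In both cases, therefore, $\nu_r\ge\nu$.
\end{proof}

We can now compute the dimension.

\begin{theorem}\label{dimthm}
For all $1\le k\le p$ and $0\le r\le p$, we have $\dim\cV_r=D(r)$.
\end{theorem}

\begin{proof}
Placing $t_a$ orthonormal vectors in each block $a$ gives a product of Stiefel manifolds inside $\cV_r$. By \eqref{Dblock}, its dimension is $D(r)$.

We prove the upper bound by induction, the case $r=0$ being trivial. By Lemma \ref{column}, the sets $\cV_{S,i}=\{V\in\cV_S:\dim N_i(V)\le\nu_r\}$ have dense union in $\cV_r$. Deleting column $i$ maps $\cV_{S,i}$ into $\cV_{r-1}$. In the fiber through $V$, the $i$th column lies on the unit sphere of $\RR V_i\oplus N_i(V)$, whose dimension is at most $\nu_r$. Hence $\dim\cV_{S,i}\le D(r-1)+\nu_r=D(r)$.
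\end{proof}

The following proposition evaluates the threshold defined in \eqref{rstar}.

\begin{proposition}\label{harmonic}
We have $D(r)\ge\binom r2$ for all $r\le r^*(p,k)$, and $k\le r^*(p,k)\le2kp/(k+p)$. If $k$ divides $p$, then $r^*(p,k)=\lfloor2kp/(k+p)\rfloor$.
\end{proposition}

\begin{proof}
The sequence $D(r)-\binom r2$ is concave, vanishes at $r=0$ and is nonnegative at $r=k$. This gives the first assertion and the lower bound. The function $\phi(x)=x-x^2/2$ is nonnegative and concave on $[0,1]$. So \eqref{Dblock} and Jensen's inequality yield
\[
D(r)+\frac r2=\sum_ak_a^2\,\phi(t_a/k_a)\le k\sum_ak_a\,\phi(t_a/k_a)\le kp\,\phi(r/p)=kr-\frac{kr^2}{2p}.
\]
For $r=r^*(p,k)$ the left side is at least $r^2/2$, and the upper bound follows.

Finally, let $p=mk$ and $r=\lfloor2km/(m+1)\rfloor$. Then $t_a\le\lceil r/m\rceil\le2k-r$, so $2D(r)\ge2kr-r(2k-r)-r=r^2-r$.
\end{proof}

\section{The number of uncorrelated sparse components}\label{bound}

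In this section we apply Theorem \ref{dimthm} to sparse PCA. Subsection \ref{upper} proves the upper bound, and Subsection \ref{sharp} shows that it is exact for $p\ge4k$.

\subsection{Upper bound for generic covariance matrices}\label{upper}

\begin{theorem}\label{generic}
There is a nonzero polynomial $\psi$ on $\cS^p$ such that $\kappa_k(\Sigma)\le r^*(p,k)$ whenever $\psi(\Sigma)\ne0$.
\end{theorem}

\begin{proof}
We may assume that $r=r^*(p,k)+1\le p$. For each $V\in\cV_r$, the matrices $\Sigma$ that make $V^T\Sigma V$ diagonal form a subspace of codimension $\binom r2$. By Theorem \ref{dimthm}, the set of such pairs $(V,\Sigma)$ has dimension at most $\dim\cS^p+D(r)-\binom r2<\dim\cS^p$. Its projection $\{\Sigma:\kappa_k(\Sigma)\ge r\}$ thus lies in the zero set of a nonzero polynomial.
\end{proof}

For example, $r^*(13,3)=4$. With $13$ variables, as in the Pitprops data, a generic covariance matrix has at most four uncorrelated components with orthonormal $3$-sparse loading vectors. We next return to formulation \eqref{LZform}.

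\begin{corollary}\label{tolerance}
Fix $p$, $k$ and $r$ with $r^*(p,k)<r\le p$, and suppose that $\xi$ has a density.
\begin{itemize}
\item[(a)] If $n>p$ and all $\Delta_{ij}=0$, then almost surely \eqref{LZform} has no feasible point in $\cV_r$.
\item[(b)] If $\xi$ has finite fourth moments and $\max_{i\ne j}\Delta_{ij}=o(n^{-1/2})$, then the same conclusion holds with probability tending to one as $n\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
For $n>p$, every positive definite matrix is a possible value of $\hS$. So $\psi(\hS)$ is a nonzero polynomial in the data, which gives (a).

For (b), let $\Sigma$ be the covariance matrix of $\xi$. Then $Z_n=\sqrt n(\hS-\Sigma)$ converges in law to a Gaussian element $Z$ of $\cS^p$. It is nondegenerate, because no nonzero quadratic form in $\xi-\EE\xi$ is almost surely constant. Let $\psi_j$, of degree $j$, be the lowest nonzero homogeneous part of $H\mapsto\psi(\Sigma+H)$. Then $n^{j/2}\psi(\Sigma+H/\sqrt n)\to\psi_j(H)$ uniformly on bounded sets.

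Suppose that $V\in\cV_r$ is feasible, and let $O$ be the off-diagonal part of $V^T\hS V$. Then $\psi(\hS-VOV^T)=0$ and $\|O\|=o(n^{-1/2})$. For any $\delta>0$ and all large $n$, this forces $\|Z_n\|\ge1/\delta$ or $|\psi_j(Z_n)|\le\delta$. The upper limit of the probability of this event tends to zero with $\delta$, since $\psi_j(Z)\ne0$ almost surely.
\end{proof}

\begin{remark}
The corollary holds for every $\rho$, and even when the population covariance matrix has $r$ orthonormal $k$-sparse eigenvectors. Such eigenvectors are feasible with probability tending to one if $\sqrt n\min_{i\ne j}\Delta_{ij}\to\infty$. Hence the order $n^{-1/2}$ in (b) is the right one.
\end{remark}

\subsection{Sharpness on open sets}\label{sharp}

Let $t_a$ and $\ell_a$ be as in \eqref{Dblock}. Consider symmetric $r\times r$ matrices $\Omega$, partitioned according to the $t_a$, whose diagonal blocks vanish. Those whose $a$th block column has rank $\omega_a$ for every $a$ form a cone of dimension at most
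\begin{equation}\label{dom}
d(\omega)=\sum_a\omega_a(t_a-\omega_a)+\sum_{a<b}\omega_a\omega_b .
\end{equation}
Indeed, one first chooses the row space of each block column. The block $\Omega_{ab}$ then lies in the tensor product of two of these spaces. We need two lemmas, the first of which bounds $d(\omega)$.

\begin{lemma}\label{count}
If $p\ge4k$ and $1\le r\le r^*(p,k)$, then $d(\omega)\le\sum_a\ell_a\omega_a$ for all integers $0\le\omega_a\le t_a$.
\end{lemma}

\begin{proof}
Discard the blocks with $t_a=0$. Put $w=\sum_a\omega_a$, $\chi=\sum_a\omega_a(t_a-\omega_a)$, $h_a=t_a+2\ell_a$ and $\beta=\max_ah_a-\min_ah_a$. Then
\[
2\Big(d(\omega)-\sum_a\ell_a\omega_a\Big)=3\chi+w^2-\sum_ah_a\omega_a .
\]
We have $\sum_ah_at_a=2D(r)+r\ge r^2$, and also
\[
r\sum_ah_a\omega_a-w\sum_bh_bt_b=\sum_{a,b}\omega_a(t_b-\omega_b)(h_a-h_b)\ge-\beta w(r-w).
\]
It therefore suffices to prove
\begin{equation}\label{suff}
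3\chi\le(r-\beta)\,w(r-w)/r .
\end{equation}
Let $t=\max_at_a=k-\nu_r$. If $t=1$, then only full blocks are used, and $\chi=\beta=0$. So assume $t\ge2$. Every full block has $t_a\in\{t-1,t\}$, and at least one has $t_a=t$. By the Cauchy--Schwarz inequality, $\chi\le t(w-\sum_a\omega_a^2/t_a)\le tw(r-w)/r$. Thus \eqref{suff} holds whenever $r\ge3t+\beta$.

Suppose that the short block, indexed by $0$, is used. Let $t'$ be the least $t_a$ among the full blocks. The selection rule gives $k-t'\le\ell_0\le\nu_r+1$. Hence $h_0=s+\ell_0$ is the least of the $h_a$, and $\beta\le t'-t_0$. As $m\ge4$, we have $r\ge t+3t'+t_0$, so $r-3t-\beta\ge2(t'+t_0-t)\ge0$.

Suppose instead that only full blocks are used. Then either $\beta=0$ and $r=mt$, or $\beta=1$ and $r\ge4t-3$. The inequality $r\ge3t+\beta$ fails only when $\beta=1$ and $(t,r)$ is $(2,5)$, $(2,6)$ or $(3,9)$. We check \eqref{suff} directly in these cases. Let $v=\min\{w,r-w\}$; we may assume $v\ge1$.

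If $t=2$, then $\chi\le\min\{v,r-4\}$. For $v=1$ we have $3\le(r-1)^2/r$, and for $v\ge2$ we have $3(r-4)\le2(r-1)(r-2)/r$. If $t=3$, then the $t_a$ are $3,2,2,2$ and $\chi\le v+1$. Here $3(v+1)\le8v(9-v)/9$ for $v=1,2,3,4$.
\end{proof}

The second lemma shows that the linearized equations can be solved. Partition the rows of a matrix $B\in\RR^{(p-r)\times r}$ according to the $\ell_a$, and its columns according to the $t_a$.

\begin{lemma}\label{onto}
If $p\ge4k$ and $1\le r\le r^*(p,k)$, then for almost every $B$ the following linear map is surjective:
\begin{equation}\label{lin}
(Y_a)_a\in\prod_a\RR^{\ell_a\times t_a}\ \longmapsto\ (Y_a^TB_{ab}+B_{ba}^TY_b)_{a<b}\in\prod_{a<b}\RR^{t_a\times t_b}.
\end{equation}
\end{lemma}

\begin{proof}
If it is not surjective, then some symmetric $\Omega$ with zero diagonal blocks and $\|\Omega\|_F=1$ satisfies $\sum_bB_{ab}\Omega_{ba}=0$ for all $a$. If the block columns of $\Omega$ have ranks $\omega_a$, these are $\sum_a\ell_a\omega_a$ independent linear conditions on $B$. Such $\Omega$ form a set of dimension at most $d(\omega)-1$. By Lemma \ref{count}, the exceptional $B$ have positive codimension.
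\end{proof}

We can now list all the values that $\kappa_k$ takes on sets of positive measure.

\begin{theorem}\label{typical}
Let $p\ge4k$, $k\le r\le r^*(p,k)$ and $\eps>0$. There is a nonempty open set of positive definite matrices $\Sigma$ on which $\kappa_k(\Sigma)=r$, and on which the $r$ components can be chosen with $\Tr(V^T\Sigma V)>(1-\eps)\Tr\Sigma$. No value outside the range $k,\dots,r^*(p,k)$ is taken on a set of positive measure.
\end{theorem}

\begin{proof}
Choose $B$ so that \eqref{lin} is surjective and all minors of $B$ are nonzero. After rescaling $B$, we may assume $r/(r+\|B\|_F^2)>1-\eps$. List the $r$ selected coordinates first, and put
\[
A=\begin{bmatrix}I\\ B\end{bmatrix},\qquad\Sigma^0=AA^T,\qquad U(Y)=\begin{bmatrix}I\\ Y\end{bmatrix},
\]
where $Y$ is block diagonal with blocks $Y_a\in\RR^{\ell_a\times t_a}$. The off-diagonal blocks of $U(Y)^T\Sigma U(Y)$ vanish at $(\Sigma,Y)=(\Sigma^0,0)$, and their derivative in $Y$ there is \eqref{lin}. By the implicit function theorem, for each $\Sigma$ near $\Sigma^0$ they vanish at some $Y(\Sigma)$, where $Y(\Sigma)\to0$ as $\Sigma\to\Sigma^0$.

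The $a$th group of columns of $U(Y(\Sigma))$ spans a $t_a$-dimensional subspace supported in block $a$. Choose an orthonormal basis of this subspace that diagonalizes the quadratic form $\Sigma$ on it. Together these bases give $V\in\cV_r$ with $V^T\Sigma V$ diagonal. As $\Sigma\to\Sigma^0$, the fraction of variance explained tends to $r/(r+\|B\|_F^2)$.

Any $r$ rows of $A$ are independent, so $A^Tx\ne0$ for every nonzero $k$-sparse $x$. As $\RR^r$ does not contain $r+1$ nonzero orthogonal vectors, $\kappa_k(\Sigma^0)\le r$. The set $\{\Sigma:\kappa_k(\Sigma)\ge r+1\}$ is closed, because $\cV_{r+1}$ is compact. Hence $\kappa_k=r$ on a neighborhood of $\Sigma^0$, which we intersect with the positive definite cone. The last assertion follows from $\kappa_k\ge k$ and Theorem \ref{generic}.
\end{proof}

\section{Random data}\label{random}

In this section we show that Gaussian sample covariance matrices with independent groups asymptotically attain the harmonic mean. Subsection \ref{ranks} restricts the ways in which the linearized equations can degenerate. Subsection \ref{descent} finds approximate solutions by a randomized descent method. Subsection \ref{exact} makes them exact at the cost of a small fraction of the components.

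Throughout the section, $m\ge4$ is fixed, $p=mk$ and $k\to\infty$. The letter $C$ denotes constants depending only on $m$. Let $I_a$ be the projector onto block $a$, and let $\cD(A)=\sum_aI_aAI_a$. We use the normalized trace and norms
\[
\tau(A)=\Tr(A)/k,\qquad|A|_2=\tau(A^TA)^{1/2},\qquad|A|_1=\tau\big((A^TA)^{1/2}\big).
\]
Let $G\in\cS^p$ have $\cD(G)=0$ and independent $N(0,1/k)$ entries above the diagonal blocks. Put $\Lambda=3m$. By the standard bounds for Gaussian matrices, $\|G\|\le\Lambda$ with probability tending to one, and each moment of $\|G\|$ is bounded uniformly in $k$.

A \emph{block projector} is a projector $P$ with $P=\cD(P)$. Our aim is to find one of large rank with $PGP=0$. For a block projector $P$, define
\[
\cH(P)=\{\Omega\in\cS^p:\Omega=P\Omega P,\ \cD(\Omega)=0\},\qquad\cT(P)=\{X:X=(I-P)\cD(X)P\}.
\]
The residual is $R=PGP\in\cH(P)$. Its linearization $J:\cT(P)\to\cH(P)$ and the adjoint of $J$ are
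\begin{equation}\label{Jdef}
JX=X^TGP+PGX,\qquad J^*\Omega=2(I-P)\cD(G\Omega).
\end{equation}
Given $\eps\in(0,1/4]$, put
\[
t=\Big\lfloor\frac{2(1-\eps)k}{m+1}\Big\rfloor,\qquad\ell=k-t,\qquad r=mt,\qquad u=k-\frac{(m+1)t}2 .
\]
Then $\eps k\le u\le\eps k+m$, and $k\le r\le2k$ for large $k$. Let $\cP_\eps$ be the set of block projectors with rank $t$ in every block. For $P\in\cP_\eps$, the spaces $\cT(P)$ and $\cH(P)$ have dimensions $N=\ell r$ and $M=\binom m2t^2$, and $N-M=ru$.

\subsection{Ranks of approximate null vectors}\label{ranks}

For $\Omega\in\cH(P)$ and $x>0$, let $w(\Omega,x)$ be the total number of singular values of $\Omega I_1,\dots,\Omega I_m$ that exceed $x$. Equivalently, it counts the eigenvalues of $\cD(\Omega^2)$ that exceed $x^2$. The following lemma excludes intermediate values of this count. It will be used both when $\Omega$ is a multiple of $R$ and when $R$ is nearly zero.

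\begin{lemma}\label{dichotomy}
For every $\eps\in(0,1/4]$ and $\delta>0$ there is $c\in(0,1)$ such that the following holds with probability tending to one. If $P\in\cP_\eps$, $\Omega\in\cH(P)$ and $\alpha\in\{0,2\Lambda\}$ satisfy
\[
|\Omega|_2\le1,\qquad|R-\alpha\Omega|_2\le c,\qquad|J^*\Omega|_2\le c,
\]
then $w(\Omega,\delta)\le16u$ or $w(\Omega,c)\ge r-u/2$.
\end{lemma}

\begin{proof}
Let $L=\lceil20/\eps^2\rceil$. Take $c_0<\min\{\delta,1\}$ sufficiently small in terms of $m$ and $\eps$, and set $c_{j+1}=c_j^L$ and $c=c_L$. Suppose that $\|G\|\le\Lambda$ and that $(P,\Omega,\alpha)$ is a counterexample. By the pigeonhole principle, there is $j<L$ such that $x=c_{j+1}$ and $y=c_j$ satisfy $w(\Omega,x)-w(\Omega,y)\le2k/L$.

Let $\Pi\preceq P$ be the spectral projector of $\cD(\Omega^2)$ for the eigenvalues above $x^2$. It is a block projector. Denote its block ranks by $\omega_a$ and their sum by $w$. Then
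\[
16u<w<r-u/2,\qquad|\Omega-\Pi\Omega\Pi|_2\le2|\Omega(I-\Pi)|_2\le3x .
\]

We first discretize. The rank $i$ projectors in $\RR^q$ have an $x$-net in operator norm of size at most $(C/x)^{i(q-i)}$ \cite{Sz}. Choose $P'\in\cP_\eps$ from a product of such nets, with $\|P-P'\|\le x$. Next choose a block projector $\Pi'\preceq P'$ from a product of nets inside the range of $P'$, with $\|\Pi-\Pi'\|\le Cx$. Finally, choose $\Omega'$ within $x$ of $\Pi'\Omega\Pi'$ from a net of the $|\cdot|_2$-unit ball of $\cH(\Pi')$. The pair $(P',\Omega')$ belongs to a deterministic set of size at most $(C/x)^{N+d(\omega)}$, where $d(\omega)$ is given by \eqref{dom} with $t_a=t$.

We have $|\Omega-\Omega'|_2\le Cx$. With $R'$ and $J'$ defined from $P'$, it follows that
\begin{equation}\label{netevent}
|R'-\alpha\Omega'|_2\le Cx,\qquad|J'^*\Omega'|_2\le Cx .
\end{equation}
By Mirsky's inequality, the squared changes in the singular values of the block columns sum to at most $Ckx^2$. Since $x/y\le c_0$ is small,
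\begin{equation}\label{netrank}
w(\Omega',y/2)\ge w(\Omega,y)-Ck(x/y)^2\ge w-3k/L .
\end{equation}

We next bound the probability of \eqref{netevent} for a fixed pair satisfying \eqref{netrank}. In block bases adapted to $P'$, the matrices $R'$ and $(I-P')GP'$ involve disjoint sets of entries of $G$, so they are independent. The first has $M$ independent $N(0,1/k)$ entries. By the singular value decompositions of the $\Omega'I_a$, the matrix $J'^*\Omega'$ has, in suitable orthonormal bases, $\ell\,w(\Omega',y/2)$ independent Gaussian entries of variance at least $y^2/k$. For a standard Gaussian vector $g\in\RR^q$, any $z\in\RR^q$ and any $\lambda>0$,
\[
\PP(\|g-z\|\le\lambda k)\le e^{k^2/2}\,\EE e^{-\|g-z\|^2/(2\lambda^2)}\le e^{k^2/2}\lambda^q .
\]
Hence \eqref{netevent} has probability at most $C^{k^2}x^M(x/y)^{\ell(w-3k/L)}$. As $x/y=x^{1-1/L}$, the union over the net has probability at most
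\[
C^{k^2}x^{\,M-N+\ell w-d(\omega)-5k^2/L}.
\]

It remains to estimate the exponent. We have
\[
d(\omega)=tw+\frac{w^2}2-\frac32\sum_a\omega_a^2\le tw+\frac{m-3}{2m}\,w^2 .
\]
Since $\ell=u+(m-1)t/2$ and $m\ge4$, this gives
\[
M-N+\ell w-d(\omega)\ge(r-w)\Big(\frac{m-3}{2m}\,w-u\Big)\ge(r-w)\Big(\frac w8-u\Big)\ge\frac{u^2}2 .
\]
The exponent is thus at least $\eps^2k^2/4$, and the probability is at most $2^{-k^2}$ if $c_0$ is small. There are at most $2L(k+1)^m$ choices of $(\alpha,j,\omega)$, so the lemma follows.
\end{proof}

\subsection{A randomized descent method}\label{descent}

We now reduce $f(P)=|PGP|_2^2$ over $\cP_\eps$. For $X\in\cT(P)$ and $K=X-X^T$, we have $KP=X$ and $K^2P=-X^TX$. Taylor's formula therefore gives
\begin{equation}\label{taylor}
\begin{split}
f(e^KPe^{-K})={}&f(P)+2\tau(X^TJ^*R)+|JX|_2^2-2|XR|_2^2\\
&+2\tau(RX^TGX)+O(\|G\|^2\|X\|^3).
\end{split}
\end{equation}
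For $X$ near the kernel of $J$, the term $-2|XR|_2^2$ yields descent, provided that $\tau(RX^TGX)$ does not cancel it. The method below is even in $G$, and this will make that term negligible on average. Second-order steps in random directions were used for random real systems by Montanari and Subag \cite{MS}.

\medskip\noindent
{\bf Randomized descent method:}\\
Choose an integer $q\ge1$, a step size $\gamma\in(0,1]$ and a deterministic $P^0\in\cP_\eps$. For $j=0,1,\dots$, let $P=P^j$ and do the following.
\begin{itemize}
\item[1)] Draw a new $p\times p$ matrix $Z$ with independent $N(0,1/k)$ entries.
\item[2)] Set $Y=\big(I-J^*J/(4\Lambda^2)\big)^q\big[(I-P)\cD(Z)P\big]$.
\item[3)] Set $X=\gamma Y-\gamma^2J^*R$, $K=X-X^T$ and $P^{j+1}=e^KPe^{-K}$.
\end{itemize}
{\bf end}
\medskip

All iterates lie in $\cP_\eps$. We write $\EE_Z$ for expectation over the current $Z$ only.

\begin{lemma}\label{parity}
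For fixed $q$, $\gamma$ and $j$, the matrices of iteration $j$ satisfy $\EE\,\tau(RY^TGY)\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
A \emph{word} is a product of matrices from $\{G,P^j,I_1,\dots,I_m\}$. We call it even or odd according to the number of factors $G$. We first show that $\EE\,\tau(W)^2\to0$ for each fixed odd word $W$.

Replacing $G$ by $-G$ leaves $J^*J$ and $J^*R$ unchanged, and hence leaves all iterates unchanged. So $\EE\,\tau(W)=0$. Moreover, $W$ is obtained from $G$ and the earlier matrices $Z$ by a fixed number of linear combinations, products, transposes and exponentials of skew-symmetric matrices. The exponential is $1$-Lipschitz in Frobenius norm on skew-symmetric matrices. Thus the derivative of $W$, measured in Frobenius norms, is bounded by a fixed polynomial in the operator norms of the inputs. Now $|\tau(A)|\le\sqrt{m/k}\,\|A\|_F$, and the input entries have variance $1/k$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\tau(W)=O(k^{-2})$, as required.

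By \eqref{Jdef}, $J^*JX=2(I-P)\cD(GX^TGP+GPGX)$. It follows by induction on $q$ that $Y$ is a fixed linear combination of terms of two types: $AZB$ with $A$ and $B$ even words, and $AZ^TB$ with $A$ and $B$ odd words. For a matrix $H$ independent of $Z$,
\[
\EE_Z\,Z^THZ=\EE_Z\,ZHZ^T=\tau(H)I,\qquad\EE_Z\,ZHZ=\EE_Z\,Z^THZ^T=H^T/k .
\]
Expand $\EE_Z\,\tau(RY^TGY)$ bilinearly. Two terms of different types contribute at most $1/k$ times a polynomial in $\|G\|$. Two terms of the same type, with words $(A_1,B_1)$ and $(A_2,B_2)$, contribute a fixed multiple of $\tau(A_1^TGA_2)\,\tau(B_2RB_1^T)$. Both factors are traces of odd words, so the expectation of their product tends to zero.
\end{proof}

Combining the last two lemmas gives approximate solutions.

\begin{proposition}\label{approx}
For every $\eps\in(0,1/4]$ and $\eta>0$, with probability tending to one there is $P\in\cP_\eps$ with $|PGP|_2\le\eta$.
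\end{proposition}

\begin{proof}
Fix $\delta>0$, and take $c$ from Lemma \ref{dichotomy}. Let $\cB$ be the event that $\|G\|\le\Lambda$, that the conclusion of that lemma holds, and that $w(PGP,2\Lambda\delta)>16u$ for every $P\in\cP_\eps$. We will show that $\PP(\cB)\to0$.

We claim that on $\cB$ every iteration satisfies
\begin{equation}\label{gain}
|J^*R|_2^2+\EE_Z|YR|_2^2\ge\eps c^2/2 .
\end{equation}
This is clear if $|J^*R|_2>c$. Otherwise apply Lemma \ref{dichotomy} with $\Omega=R/(2\Lambda)$ and $\alpha=2\Lambda$. It shows that the spectral projector $\Pi$ of $\cD(R^2)$ for the eigenvalues above $c^2$ has rank at least $r-u/2$. So the space $\cL=\{X\in\ker J:X=X\Pi\}$ has dimension at least $N-M-\ell u/2\ge\eps k^2/2$. For $X\in\cL$,
\[
|XR|_2^2=\tau\big(X^TX\,\cD(R^2)\big)\ge c^2|X|_2^2 .
\]
In the inner product of $|\cdot|_2$, the conditional covariance operator of $Y$ is $k^{-2}(I-J^*J/(4\Lambda^2))^{2q}$. It dominates $k^{-2}$ times the projector onto $\cL$, and \eqref{gain} follows.

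If $\|G\|\le\Lambda$, then $0\preceq J^*J\preceq4\Lambda^2I$, and the same covariance formula gives $\EE_Z|JY|_2^2\le4\Lambda^2/q$. By the Cauchy--Schwarz inequality, the event $\|G\|>\Lambda$ contributes $o(1)$ to $\EE|JY|_2^2$. Now substitute $X=\gamma Y-\gamma^2J^*R$ in \eqref{taylor}. Using $\EE_ZY=0$, \eqref{gain} and Lemma \ref{parity}, we obtain for each fixed $j$ that
\[
\EE f(P^{j+1})\le\EE f(P^j)-\gamma^2\Big(\eps c^2\,\PP(\cB)-\frac{4\Lambda^2}q\Big)+C_q\gamma^3+o(1),
\]
where $C_q$ depends only on $m$ and $q$. Since $f\ge0$ and $\EE f(P^0)=2M/k^2\le4$, summing over $j<T$ gives
\[
\eps c^2\limsup_{k\to\infty}\PP(\cB)\le\frac{4\Lambda^2}q+C_q\gamma+\frac4{T\gamma^2}.
\]
Let $T\to\infty$, then $\gamma\to0$, and then $q\to\infty$. This proves $\PP(\cB)\to0$.

Finally, apply this conclusion with $\eps'=\eps/(20m)$ and $\delta=\eta/(3\Lambda)$, and let $t'$ and $u'$ be the corresponding parameters. With probability tending to one, some $P'\in\cP_{\eps'}$ has a residual $R'$ with $w(R',2\Lambda\delta)\le16u'$. For large $k$ we have $t'-16u'\ge t$. So there is $P\in\cP_\eps$ with $P\preceq P'$ whose range is orthogonal to the eigenvectors of $\cD(R'^2)$ with eigenvalues above $(2\Lambda\delta)^2$. Then $|PGP|_2^2\le\tau(P\,\cD(R'^2))\le8\Lambda^2\delta^2\le\eta^2$.
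\end{proof}

\subsection{From approximate to exact solutions}\label{exact}

Newton's method needs a lower bound on the adjoint of the linearization. Lemma \ref{dichotomy} gives no such bound on matrices that are close to low rank. The next lemma removes this exception by discarding a small subspace. Its moment estimate is the standard one behind the noncommutative Khintchine inequality \cite{LPP}.

\begin{lemma}\label{minimax}
Let $\cA$ be a matrix-valued linear map on a subspace $\cH\subseteq\cS^p$, and let $\delta>0$. Suppose that $|\Omega|_1\le|\cA\Omega|_2+\delta|\Omega|_2$ for all $\Omega\in\cH$. Then there is a subspace $F\subseteq\RR^p$ with $\dim F\le800\delta^2k$ such that $|\cA\Omega|_2\ge(\delta/2)|\Omega|_2$ for every $\Omega\in\cH$ that vanishes on $F$.
\end{lemma}

\begin{proof}
We may assume $\cH\ne\{0\}$. Let $\theta=100\delta^2$. Consider any centered Gaussian element $\Omega$ of $\cH$ with $\EE|\Omega|_2^2=1$. Let $\Pi$ be the spectral projector of $\EE\Omega^2$ for the eigenvalues above $1/\theta$, so that $\tau(\Pi)\le\theta$. We claim that
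\begin{equation}\label{game}
\frac{\EE|\cA\Omega|_2^2}{4\delta^2}+\EE\,\tau(\Pi\Omega^2)\ge\frac14 .
\end{equation}
Suppose that the second term is less than $1/4$, and put $\Omega'=(I-\Pi)\Omega(I-\Pi)$. Then $1/2\le\EE\,\tau(\Omega'^2)\le1$ and $\EE\Omega'^2\preceq I/\theta$. Write $\Omega'=\sum_ig_iH_i$ with $H_i$ symmetric and $g_i$ independent standard Gaussians. Then
\[
\EE\,\tau(\Omega'^4)=\sum_{i,j}\tau(2H_i^2H_j^2+H_iH_jH_iH_j)\le3\tau\big((\EE\Omega'^2)^2\big)\le3/\theta .
\]
H\"older's inequality gives $\EE|\Omega|_1\ge\EE|\Omega'|_1\ge(1/2)^{3/2}(\theta/3)^{1/2}\ge2\delta$. By the hypothesis, $\EE|\cA\Omega|_2\ge\delta$, and \eqref{game} follows.

The left side of \eqref{game} is linear in the covariance operator of $\Omega$ and affine in $\Pi$. The covariance operators form a compact convex set, and so does $\{\Pi:0\preceq\Pi\preceq I,\ \tau(\Pi)\le\theta\}$. By the minimax theorem, a single $\Pi$ in the latter set satisfies \eqref{game} for all covariances. Taking covariances of rank one, we get
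\[
\frac{|\cA\Omega|_2^2}{4\delta^2}+\tau(\Pi\Omega^2)\ge\frac{|\Omega|_2^2}4\qquad\forall\,\Omega\in\cH .
\]
Let $F$ be spanned by the eigenvectors of $\Pi$ with eigenvalues above $1/8$. Then $\dim F\le8\theta k$. If $\Omega$ vanishes on $F$, then $\tau(\Pi\Omega^2)\le|\Omega|_2^2/8$, and the conclusion follows.
\end{proof}

The second lemma is a Newton iteration that drops the few directions in which a correction is large.

\begin{lemma}\label{newton}
Let $\|G\|\le\Lambda$ and $0<\sigma\le\Lambda$. Let $P_0$ be a block projector with $|P_0GP_0|_2\le\eta$, and suppose that $|\cD(G\Omega)|_2\ge\sigma|\Omega|_2$ for all $\Omega\in\cH(P_0)$. Then there is a block projector $P$ with $PGP=0$ and $\rank P\ge\rank P_0-22\Lambda^2\eta^2k/\sigma^4$.
\end{lemma}

\begin{proof}
Let $\beta_j=2^{-j}\sigma/(4\Lambda)$, so that $\sum_{j\ge0}\beta_j=\sigma/(2\Lambda)\le1/2$. Starting from $U_0=P_0$, we construct decreasing block projectors $P_j$ and block diagonal matrices $U_j=U_jP_j$ such that
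\[
\|U_j-P_j\|\le\sum_{i<j}\beta_i,\qquad|U_j^TGU_j|_2\le4^{-j}\eta .
\]
Given $P_j$ and $U_j$, consider the map $X\mapsto X^TGU_j+U_j^TGX$ from block diagonal matrices with $X=XP_j$ to $\cH(P_j)$. Its adjoint is $\Omega\mapsto2\cD(GU_j\Omega)$, and
\[
|2\cD(GU_j\Omega)|_2\ge2\big(\sigma-\Lambda\|U_j-P_j\|\big)|\Omega|_2\ge\sigma|\Omega|_2 .
\]
So some such $X$ satisfies $X^TGU_j+U_j^TGX=-U_j^TGU_j$ and $|X|_2\le4^{-j}\eta/\sigma$.

Obtain $P_{j+1}$ from $P_j$ by removing the eigenspaces of $X^TX$ with eigenvalues above $\beta_j^2$, and put $U_{j+1}=(U_j+X)P_{j+1}$. Then $\|XP_{j+1}\|\le\beta_j$, and
\[
|U_{j+1}^TGU_{j+1}|_2=|P_{j+1}X^TGXP_{j+1}|_2\le\Lambda\beta_j|X|_2\le4^{-j-1}\eta .
\]
This completes the construction. At step $j$ the rank drops by at most $k|X|_2^2/\beta_j^2\le16\cdot4^{-j}\Lambda^2\eta^2k/\sigma^4$.

The projectors $P_j$ are eventually constant, and $U_j$ then converges to a block diagonal $U$ with $U^TGU=0$. Since $U$ is within $1/2$ of the final projector in operator norm, it has the same rank. Take $P$ to be the projector onto the range of $U$.
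\end{proof}

We can now solve the real equations up to the threshold given by the dimension count.

\begin{theorem}\label{real}
Fix $m\ge4$ and $\zeta>0$. With probability tending to one as $k\to\infty$, there is a block projector $P$ with $PGP=0$ and $\rank P\ge\big(\frac{2m}{m+1}-\zeta\big)k$.
\end{theorem}

\begin{proof}
Fix a small $\eps>0$, and take $c$ from Lemma \ref{dichotomy} with $\delta=\sqrt\eps$. Put $\sigma=c\sqrt\eps$, and choose $\eta\in(0,c]$ with $22\Lambda^2\eta^2/\sigma^4\le\eps$. We may assume that $\|G\|\le\Lambda$, that the conclusion of Lemma \ref{dichotomy} holds, and, by Proposition \ref{approx}, that some $P\in\cP_\eps$ has $|PGP|_2\le\eta$.

Take any block projector $P'\preceq P$ of rank $r-\lceil u\rceil$. Let $\Omega\in\cH(P')$ with $|\Omega|_2=1$. Then $w(\Omega,c)<r-u/2$. By Lemma \ref{dichotomy} at $P$ with $\alpha=0$, either $|J^*\Omega|_2>c$ or $w(\Omega,\sqrt\eps)\le16u$. In the first case, $|\cD(G\Omega)|_2>c/2$, while $|\Omega|_1\le\sqrt2$. In the second, separating the singular values at $\sqrt\eps$ gives, for large $k$,
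\[
|\Omega|_1\le\sum_a|\Omega I_a|_1\le4\sqrt{u/k}+2\sqrt\eps\le7\sqrt\eps .
\]
Hence $|\Omega|_1\le(3/c)|\cD(G\Omega)|_2+7\sqrt\eps\,|\Omega|_2$ for all $\Omega\in\cH(P')$.

Lemma \ref{minimax} now provides a subspace $F$ with $\dim F\le C\eps k$. Intersect the range of $P'$ in each block with $F^\perp$, and let $P_0$ be the resulting block projector. Then $\rank P_0\ge r-C\eps k$. Every $\Omega\in\cH(P_0)$ vanishes on $F$, and so satisfies $|\cD(G\Omega)|_2\ge\sigma|\Omega|_2$. By Lemma \ref{newton}, there is an exact solution of rank at least $2mk/(m+1)-C\eps k$. It remains to take $C\eps\le\zeta$.
\end{proof}

To pass to data, we use a result of Jiang and Li \cite{JL} and Bubeck et al.\ \cite{BDER}. Let $W$ be a $p\times p$ Wishart matrix with identity scale and $n'$ degrees of freedom. Let $H$ be symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. If $n'/p^3\to\infty$, then the total variation distance between the laws of $W$ and $n'I+\sqrt{n'}H$ tends to zero.

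\begin{theorem}\label{data}
Fix $m\ge4$ and let $p=mk$. Let $\xi$ be Gaussian, with a positive definite block diagonal covariance matrix $\Sigma$ having $m$ blocks of size $k$. If $k\to\infty$ and $n/k^3\to\infty$, then
\[
\kappa_k(\hS)\Big/\frac{2kp}{k+p}\ \longrightarrow\ 1\qquad\mbox{in probability}.
\]
\end{theorem}

\begin{proof}
The ratio is almost surely at most $1$, by Corollary \ref{tolerance}(a) and Proposition \ref{harmonic}.

For the lower bound, fix $\zeta>0$. The matrix $W=(n-1)\Sigma^{-1/2}\hS\Sigma^{-1/2}$ is Wishart with identity scale and $n-1$ degrees of freedom. So the law of $(W-\cD(W))/\sqrt{(n-1)k}$ is within $o(1)$ of that of $G$ in total variation. By Theorem \ref{real}, with probability tending to one there are mutually $W$-orthogonal subspaces, one in each block, of total dimension at least $(2m/(m+1)-\zeta)k$. Their images under $\Sigma^{-1/2}$ lie in the same blocks and are mutually $\hS$-orthogonal. In each image choose an orthonormal basis that diagonalizes the form $\hS$. The resulting vectors are orthonormal, $k$-sparse and give uncorrelated components. Since $2kp/(k+p)=2mk/(m+1)$, the theorem follows.
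\end{proof}

\begin{remark}
The population matrix in Theorem \ref{data} has $\kappa_k(\Sigma)=p$. Passing to the sample reduces this number by the asymptotic factor $2/(m+1)$, no matter how quickly $n/k^3$ grows.
\end{remark}

\section{Concluding remarks}\label{conclusion}

We computed the dimension of the set of sparse orthonormal loading matrices, and deduced a limit on the sparsity that the formulation of Lu and Zhang can reach with zero tolerances on generic data. The limit is exact on open sets when $p\ge4k$. It is asymptotically attained by large Gaussian samples with a fixed number $m\ge4$ of independent groups of size $k$.

Several questions remain. We have not determined whether the bound is sharp in general for $p<4k$. For instance, when $p=2k$, two disjoint blocks generically carry only $k$ components, because the off-diagonal block of $\Sigma$ is invertible. In Theorem \ref{data}, the condition $n/k^3\to\infty$ enters only through the Gaussian approximation, and we do not know the limit when $n$ is proportional to $k$. That theorem also says nothing about the variance explained. Finally, Corollary \ref{tolerance} gives a necessary condition on the tolerances for the recovery question of \cite{LZ} when $r>r^*(p,k)$, but it does not settle that question.

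\end{document}
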